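# Correlated Exploration as Off-Policy Sampling: Sharp Bias Bounds for Interpolated Policy Gradient

Claude

*Autonomous unpublished manuscript*

## Abstract

Actor-critic methods often explore with temporally correlated Ornstein–Uhlenbeck (OU) noise. Gu et al. (2017) found that this noise hurts the interpolated policy gradient (IPG), and pointed to its unbounded KL divergence from the learned policy. This paper asks how much bias the correlation alone can cause when the noise has exactly the right distribution at every step. We determine the worst case up to absolute constants, jointly in the correlation $\alpha$, the horizon $H$, the number of states $S$ and the action dimension $m$. Until it saturates, the shift in the state distribution has order $\alpha S\log(eH/S^2)$ for $S\le\sqrt H$, and order $\alpha\sqrt{H\min\{m,\log(eS/\sqrt H)\}}$ otherwise. We also find the sharp order for Gaussian policies in a KL trust region, which improves on the usual $\sqrt H$ dependence when $S\ll\sqrt H$. Finally, for every positive correlation, five states suffice to make IPG with an exact critic lose almost all of the attainable return.

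## 1 Introduction

A reinforcement learning agent with continuous actions usually explores by adding Gaussian noise to a mean action. If the noise is redrawn independently at every step, the agent follows a Gaussian policy and its data are on-policy. Independent perturbations tend to cancel in physical systems, so many algorithms correlate them over time (Lillicrap et al., 2016; Eberhard et al., 2023). This can be done without changing the distribution of any single perturbation, and such noise has been used inside on-policy algorithms (Hollenstein et al., 2024).

The IPG study of Gu et al. (2017) contains a suggestive contrast. Replaying states from earlier Gaussian policies could help, while exploring with OU noise caused a large loss. Their explanation rests on a bias bound in terms of the maximum KL divergence between the behavior and the policy. Trust regions approximately control this quantity in the first case, and nothing controls it in the second. An infinite upper bound, however, does not tell us how large the bias is.

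We determine the worst-case bias for both kinds of behavior (Table 1). With scalar actions, or with at most $\sqrt H$ states, OU noise of correlation $\alpha$ is in the worst case as off-policy as a Gaussian policy at KL distance $\alpha^2$, up to constants. The unbounded divergence costs nothing extra. With many states and many action dimensions there is an additional cost, which we also determine. The main tool is an inequality showing that a Markov chain cannot use the same states both to influence its long-run behavior strongly and to record much about its last input.

| Behavior $\beta$ | Pinsker bound | Worst case, $S\le\sqrt H$ | Worst case, $S\ge\sqrt H$ |
|---|---|---|---|
| Gaussian, same covariance, KL $\le\kappa$ | $\sqrt{\kappa H}$ | $S\sqrt{\kappa\log(eH/S^2)}$ | $\sqrt{\kappa H}$ |
| Gaussian, KL $\le\kappa$ | $\sqrt{\kappa H}$ | $\sqrt\kappa\,S\log(eH/S^2)$ | $\sqrt{\kappa H}$ |
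| OU noise, correlation $\alpha$ | $\alpha\sqrt{mH}$ | $\alpha S\log(eH/S^2)$ | $\alpha\sqrt{H\min\{m,\log(eS/\sqrt H)\}}$ |

Table 1: Total variation between the discounted state distributions of $\beta$ and $\pi$. Entries are capped at 1 and hold up to absolute constants.

## 2 Preliminaries

We consider MDPs with at most $S$ states, actions in $\mathbb R^m$, a measurable transition kernel $P$, an initial distribution $P_0$ and horizon $H=1/(1-\gamma)$. Throughout, $S\ge5$ and $H\ge2$. The letters $c,C$ denote positive absolute constants, and $\asymp$ denotes equality up to such constants.

For a behavior $\beta$, which may depend on the history, let $\rho^\beta(s)=\sum_t\gamma^t\Pr_\beta(s_t=s)$ and $d^\beta=\rho^\beta/H$. The *state shift* between $\beta$ and $\pi$ is
$$\Delta(\beta,\pi)=\tfrac12\|d^\beta-d^\pi\|_1 .$$

### 2.1 Interpolated Policy Gradient

Let $\Gamma(s)=\mathbb E_{a\sim\pi_\theta}[\nabla_\theta\log\pi_\theta(a|s)\,Q^\pi(s,a)]$, so that the return $J$ has gradient $\sum_s\rho^\pi(s)\Gamma(s)$. IPG gives weight $1-\nu$ to an on-policy likelihood ratio estimate, and weight $\nu$ to a critic gradient evaluated on states from $\beta$. With an exact critic, its expected update is
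$$\mathcal G_\nu=\sum_s\big[(1-\nu)\rho^\pi(s)+\nu\rho^\beta(s)\big]\Gamma(s).\tag{1}$$
In the control variate version (Gu et al., 2017, Eq. 6), the residual term then has mean zero. Its expected update is therefore $\mathcal G_1$ for every $\nu$.

### 2.2 Correlated Exploration

A Gaussian policy $\pi$ with mean $\mu$ and positive definite covariance $\Sigma$ plays
$$a_t=\mu(s_t)+\Sigma(s_t)^{1/2}\xi_t ,\tag{2}$$
where the $\xi_t$ are independent draws from the standard Gaussian measure $\mathcal N$ on $\mathbb R^m$. For $0<\alpha<1$, the *OU version* $\beta_\alpha$ of $\pi$ uses Eq. 2 with
$$\xi_t=\alpha\xi_{t-1}+\sqrt{1-\alpha^2}\,z_t .\tag{3}$$
Here $\xi_{-1},z_0,z_1,\dots$ are independent draws from $\mathcal N$, independent of the environment's randomness. Every $\xi_t$ still has law $\mathcal N$, so only the correlation has changed.

## 3 Correlated Exploration as Off-Policy Sampling

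Matching the marginals does not make $\beta_\alpha$ on-policy. The state $s_t$ carries information about $\xi_{t-1}$, so $\xi_t$ need not be standard Gaussian *given* $s_t$. For example, a state may be entered only after a very large perturbation. The action distribution at that state can then be arbitrarily far from $\pi$ in KL, however small $\alpha$ is. Bounds based on the maximum KL divergence thus give no uniform guarantee.

The state shift is the quantity that determines the gradient bias.

**Proposition 1.** *We have $\|\mathcal G_\nu-\nabla J\|\le2\nu H\,\Delta(\beta,\pi)\max_s\|\Gamma(s)\|$. For any dynamics, Gaussian $\pi$ and behavior $\beta$, some bounded reward and some one-parameter Gaussian family through $\pi$ give equality with $\Gamma\neq0$.*

## 4 Theoretical Analysis

We first treat OU noise, then compare it with trust regions and with other Gaussian noise, and finally return to IPG. Proofs are in the Appendix (Sections 8–11). The results use three quantities:
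$$n=\min\{S,\sqrt H\},\qquad L=\log\frac{eH}{n^2},\qquad K=\min\Big\{m,\ \log\frac{eS}{n}\Big\}.$$
Note that $K=1$ when $S\le\sqrt H$, and $L=1$ when $S\ge\sqrt H$.

### 4.1 $\alpha>0$: Ornstein–Uhlenbeck Exploration

**Theorem 1.** *Over all MDPs with parameters $S,H,m$ and all Gaussian policies $\pi$,*
$$\sup\Delta(\beta_\alpha,\pi)\ \asymp\ \min\big\{1,\ \alpha\,nL\sqrt K\big\}.$$

Each factor corresponds to one part of the worst environment. The environment runs a counter with about $n$ positions, which moves up or down according to whether consecutive perturbations agree in sign. If it has time to spare, it waits for unusually large perturbations, whose signs agree more often. This gives the factor $L$. If it has states to spare, it remembers several coordinates of the last perturbation and takes a vote. This gives the factor $\sqrt K$.

The upper bound says that no environment does better. In particular, an environment with $S=\sqrt H$ states could store about $\log S$ bits of the last perturbation, yet it gains nothing from additional action dimensions. Lemma 1 in the Appendix expresses the underlying trade-off between influence and memory.

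### 4.2 $\alpha=0,\ \beta\ne\pi$: Gaussian Policies in a Trust Region

Write $D_{\rm KL}^{\max}(\pi,\beta)=\max_sD_{\rm KL}(\pi(\cdot|s)\,\|\,\beta(\cdot|s))$.

**Theorem 2.** *Over all MDPs with parameters $S,H,m$ and all Gaussian policies $\pi,\beta$ with $D_{\rm KL}^{\max}(\pi,\beta)\le\kappa$,*
$$\sup\Delta(\beta,\pi)\ \asymp\ \min\{1,\ \sqrt\kappa\,nL\}.$$
*If $\pi$ and $\beta$ must have the same covariance at each state, the order is $\min\{1,\ n\sqrt{\kappa L}\}$.*

By Theorems 1 and 2, OU exploration has the same worst-case order as a trust region with $\kappa=\alpha^2K$. For comparison, its KL divergence from $\pi$ given the history has supremum $\infty$, and has mean about $m\alpha^2/2$ for small $\alpha$.

### 4.3 General Gaussian Noise

Now let the coordinates of $(\xi_t)_{t\in\mathbb Z}$ in Eq. 2 be independent copies of any centered stationary Gaussian sequence of unit variance. Its *predictability* $\alpha$ is the standard deviation of the conditional mean of one term given all earlier terms. For OU noise this is the $\alpha$ of Eq. 3.

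**Theorem 3.** *If $\beta$ uses noise of predictability $\alpha\in(0,1)$, then $\Delta(\beta,\pi)\le C\alpha\,n\sqrt{L\log(SH)}$.*

For $S\le H^{1/3}$ this is at most $C\alpha nL$. In that range, OU noise is the worst noise of its predictability, up to a constant.

### 4.4 Performance Bounds for the Interpolated Policy Gradient

Let $\tilde\pi$ be the current policy and $\pi$ the next. Let $\bar A(s)$ and $\bar A_w(s)$ be the averages over $a\sim\pi(\cdot|s)$ of the true advantage $A^{\tilde\pi}$ and of its critic estimate $A_w^{\tilde\pi}$. The IPG surrogate objective is
$$\tilde J^{\beta,\nu}=J(\tilde\pi)+(1-\nu)\langle\rho^{\tilde\pi},\bar A\rangle+\nu\langle\rho^\beta,\bar A_w\rangle .$$
As in Gu et al. (2017), put $\delta=\|A^{\tilde\pi}-A_w^{\tilde\pi}\|_\infty$, $\epsilon=\|\bar A_w\|_\infty$ and $\zeta=\|\bar A\|_\infty$.

**Corollary 1.** *If $\pi,\tilde\pi$ are Gaussian and $\beta$ is the OU version of $\tilde\pi$, then*
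$$|J(\pi)-\tilde J^{\beta,\nu}|\le\nu\delta H+C\,HnL\Big(\nu\epsilon\,\alpha\sqrt K+\zeta\sqrt{D_{\rm KL}^{\max}(\pi,\tilde\pi)}\Big).$$

Compared with Theorem 2 of that paper, the uncontrolled divergence from $\beta$ is replaced by $\alpha^2K$. The coefficient $H^2$ is replaced by $HnL$, which is at most $C\min\{H^{3/2},HS\log H\}$.

## 5 Related Work

The classical bounds on state shift are linear in $H$ (Kakade & Langford, 2002; Schulman et al., 2015; Achiam et al., 2017), and Gu et al. (2017) use a bound of this kind. Applying Pinsker's inequality to whole trajectories gives the $\sqrt H$ bounds in Table 1. Li et al. (2025) develop that argument for trust regions. These bounds do not use the number of states, and our results identify when their order is optimal for Gaussian exploration.

Eberhard et al. (2023) and Hollenstein et al. (2024) study colored exploration empirically. The latter suggest that state shift may explain why on-policy learning prefers weaker correlation. Korenkevych et al. (2019) make the noise memory part of the policy being optimized. Swamy et al. (2022) study the dependence between states and correlated action noise as confounding in imitation learning. Leon & Kara (2026) bound the loss from using finite-order models to control systems with correlated disturbances.

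The closest mathematical precedents lie outside reinforcement learning. Perturbation bounds for Markov chains can be linear in $S$ and free of the horizon (O'Cinneide, 1993; Solan & Vieille, 2003). They assume that transition probabilities are close in ratio, which Gaussian tails do not guarantee. A counter that moves only on extreme observations is the idea of Hellman & Cover (1970), and our lower bounds use it. Cover et al. (1976) found a square root of the logarithm of the sample size in finite-memory tests of a Gaussian mean. This anticipates the factor $\sqrt L$ in Theorem 2. Berg et al. (2023) survey that area.

In pseudorandomness, Cohen et al. (2021) and Golowich & Vadhan (2022) ask which tests distinguish expander walks from independent samples. Our influences resemble the edge weights that Braverman et al. (2014) use for branching programs. To our knowledge, the joint rates in Theorems 1 and 2 and the third inequality of Lemma 1 are new.

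## 6 A Five-State Example

The bias can change the outcome of learning, even when both the correlation and the off-policy weight are small.

**Proposition 2.** *For every $\alpha,\varepsilon\in(0,1)$ and $\nu\in(0,1]$, there are a five-state MDP with rewards in $[0,1]$, a discount, and a Gaussian family $(\pi_\theta)_{\theta\in\mathbb R}$ with the following properties. The return is strictly increasing in $\theta$, and $\inf J=\varepsilon\sup J$. With $\beta$ the OU version of $\pi_\theta$, the update $\mathcal G_\nu$ is strictly negative at every $\theta$.*

The flow $\dot\theta=\mathcal G_\nu$ therefore lowers the return to its infimum from every initialization. This happens with an exact critic, fresh data and correct noise marginals. Three of the states remember whether the last action was large and positive, large and negative, or neither. Two consecutive large actions can send the agent to one of two absorbing states, according to whether their signs agree. Independent noise and OU noise tend to reach different absorbing states, and these reward opposite actions.

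## 7 Discussion

We determined the worst-case bias of OU exploration and of Gaussian trust regions, up to constants, in all parameters. The two have the same order when $\kappa=\alpha^2K$. Correlation matters to the extent that the environment can remember and accumulate the noise.

These are worst-case statements with unoptimized constants. We ran no experiments, and we do not claim that the mechanism of Section 6 caused the loss that Gu et al. (2017) observed. For the strong correlations common in practice, Theorem 1 shows that any guarantee of small bias needs assumptions on the dynamics. We do not know whether the upper bound of Theorem 1 holds for all Gaussian noise of predictability $\alpha$ throughout the parameter range.

# 8 Proof for Theorem 1

Integrals, norms and densities on $\mathbb R^m$ are relative to $\mathcal N$ unless indicated otherwise. For $0\le t\le1$, let $T_tF(x)=\mathbb E\,F(tx+\sqrt{1-t^2}\,z)$ with $z\sim\mathcal N$. These operators are self-adjoint and satisfy $T_tT_{t'}=T_{tt'}$. If $\int F=0$, then $\|T_tF\|_2\le t\|F\|_2$. If $\eta$ has density $g$ and is independent of $z$, then $t\eta+\sqrt{1-t^2}\,z$ has density $T_tg$.

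We use two published inequalities, valid in every dimension.

- **Nelson (1973).** If $1<r\le r'$ and $t^2\le(r-1)/(r'-1)$, then $\|T_tF\|_{r'}\le\|F\|_r$.
- **Borell (1982).** If $F\ge0$, $r'\le r<1$ and $t^2\le(1-r)/(1-r')$, then $\|T_tF\|_{r'}\ge\|F\|_r$.

## 8.1 Influence and memory

**Lemma 1.** *Let $X,Y$ have the same law $d$, with full support on a finite set, and let $\bar P(x,y)=\Pr(Y=y\mid X=x)$. Let $v$ take values in $[0,H]$, put $W=v(Y)-v(X)$, and suppose that $\mathbb E|\mathbb E[W|X]|\le1$. Define*
$$\omega=\frac{1+|W|}2,\qquad I_s=\mathbb E[\omega\,\mathbf 1\{X=s\}],\qquad B_s=\mathbb E[\omega^2\,\mathbf 1\{X=s\}].$$
*Then*
$$I_s\le1,\qquad\sum_sB_s\le H,\qquad\mathbb E\Big[\Big(\frac{I_Y}{\bar P(X,Y)}\Big)^{1/3}\Big]\le7.$$

We call $I_s$ the *influence* of $s$. The third inequality says that the chain rarely enters an influential state by an unlikely transition.

*Proof.* Let $\varphi$ be convex, with a subgradient $\varphi'$ bounded by 1 in absolute value on $[0,H]$. Since $X$ and $Y$ have the same law,
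$$\mathbb E\big[\varphi(v(Y))-\varphi(v(X))-\varphi'(v(X))W\big]=-\mathbb E\big[\varphi'(v(X))\,\mathbb E[W|X]\big]\le1.\tag{4}$$
The integrand on the left is nonnegative. This is the usual device behind Tanaka's formula and upcrossing bounds.

Taking $\varphi(x)=(x-H/2)^2/H$ gives $\mathbb EW^2\le H$, so $\sum_sB_s\le(1+H)/2\le H$. Taking $\varphi(x)=|x-x_0|$ with $\varphi'(x_0)=0$ gives
$$\mathbb E[\,|W|\,\mathbf 1\{v(X)=x_0\}]\le1,\tag{5}$$
so $I_s\le1$.

Order the states so that $v$ is nondecreasing. Let $\mathcal B$ be a block of consecutive states with total influence at least $r\ge4$. Then $\mathbb E[|W|\mathbf 1\{X\in\mathcal B\}]\ge2r-1\ge r$. Suppose the values of $v$ on $\mathcal B$ span an interval of length $\ell$ and midpoint $x_0$. By Eq. 5, $\ell>0$.

Let $\varphi'(x)$ be $(x-x_0)/\ell$ clipped to $[-1,1]$. When $X\in\mathcal B$, the integrand in Eq. 4 is at least
$$\int_0^{|W|}\min\{x/\ell,1/2\}\,dx\ \ge\ t|W|-\ell t^2/2\qquad(0\le t\le1/2).$$
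Taking $t=2/r$ gives $2-2\ell\,d(\mathcal B)/r^2\le1$, that is, $1/\ell\le2d(\mathcal B)/r^2$.

Let $[x,y]$ denote the states between $x$ and $y$, in either order and including both. If $[X,Y]\supseteq\mathcal B$, the integrand in Eq. 4 for $\varphi(x)=|x-x_0|$ equals $2|v(Y)-x_0|\ge\ell$. Hence
$$\Pr([X,Y]\supseteq\mathcal B)\le1/\ell\le2d(\mathcal B)/r^2.\tag{6}$$

Let $\Lambda(x,y)$ be the total influence of $[x,y]$. Cut the ordered states greedily into blocks with influence in $[r,r+1)$, leaving a final remainder with influence below $r$. An interval that contains no block meets at most two pieces, so its influence is below $2r+2$. Summing Eq. 6 over the blocks gives $\Pr(\Lambda(X,Y)\ge2r+2)\le2/r^2$ for every $r\ge4$. Therefore
$$\mathbb E\Lambda(X,Y)\le10+\int_4^\infty4r^{-2}\,dr=11.$$

For fixed $x$, comparison with $\int_0^\infty(1+t)^{-2}dt$ on each side of $x$ gives $\sum_yI_y(1+\Lambda(x,y))^{-2}\le2$. By Hölder's inequality, with $\Lambda=\Lambda(X,Y)$,
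$$\mathbb E\Big[\Big(\frac{I_Y}{\bar P(X,Y)}\Big)^{1/3}\Big]\le\Big(\mathbb E\frac{I_Y}{\bar P(X,Y)(1+\Lambda)^2}\Big)^{1/3}\big(\mathbb E[1+\Lambda]\big)^{2/3}\le288^{1/3}<7.\qquad\square$$

## 8.2 Reduction to one transition

This subsection applies to all the behaviors in Theorems 1–3. Define $\xi_t$ from $a_t$ by Eq. 2, using the mean and covariance of $\pi$. Run $\beta$, and let $\tau$ be an independent time with $\Pr(\tau=t)=(1-\gamma)\gamma^t$.

Put $X=s_\tau$ and $\xi=\xi_\tau$. Let $Y$ equal $s_{\tau+1}$ with probability $\gamma$, and an independent draw from $P_0$ otherwise. Then $X$ and $Y$ both have law $d=d^\beta$. Given $X=s$ and $\xi$, the law of $Y$ is
$$P_\gamma(\cdot|s,\xi)=\gamma P(\cdot\,|\,s,\mu(s)+\Sigma(s)^{1/2}\xi)+(1-\gamma)P_0.$$
Below, $s$ ranges over the support of $d$. We write $d_s=d(s)$, and $h_s$ for the density of $\xi$ given $X=s$.

Let $f$ be the indicator of $\{d^\beta>d^\pi\}$. Let $V$ be the value function of $\pi$ for reward $f$, so that $0\le V\le H$. Define
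$$F_s(\xi)=\sum_yP_\gamma(y|s,\xi)V(y)-V(s),\qquad e_s=\int(h_s-1)F_s,\qquad D=\sum_sd_s|e_s|.$$
The Bellman equation gives $\int F_s=\langle d^\pi,f\rangle-f(s)\in[-1,1]$. Also $\sum_sd_s\int h_sF_s=\mathbb E[V(Y)-V(X)]=0$. Hence $\Delta=\sum_sd_se_s\le D$. Since $D$ is finite and $\Delta\le1$, separating the cases $x\le1/2$ and $x>1/2$ shows that
$$D\le(1+D)x\quad\text{implies}\quad\Delta\le2x.\tag{7}$$

We have $\mathbb E|\mathbb E[V(Y)-V(X)|X]|\le1+D$, so Lemma 1 applies to $v=V/(1+D)$. We use its notation and record three consequences.

First, since $|\int F_s|\le1$,
$$d_s|e_s|\le2(1+D)I_s.\tag{8}$$

Second, put $Z_s=\sqrt{B_sd_s}/I_s\ge1$ and $q_s=2+\log Z_s$. Given $X=s$, the $L^1$ norm of $\omega$ is $I_s/d_s$, and its $L^2$ norm is $Z_s$ times that. By interpolation, its $L^{1+2/q_s}$ norm is at most $Z_s^{4/(q_s+2)}I_s/d_s\le e^4I_s/d_s$. Since $|F_s(\xi)|\le2(1+D)\,\mathbb E[\omega\mid X=s,\xi]$, Jensen's inequality gives
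$$d_s\,\|F_s\|_{L^{1+2/q_s}(h_s\,d\mathcal N)}\le2e^4(1+D)I_s.\tag{9}$$

Third, the total influence $A=\sum_sI_s$ is at most $S$, and at most $\sum_s\sqrt{B_sd_s}\le\sqrt H$. Thus $A\le n$. If $t_s>0$, $\sum_st_s\le T$ and $T\ge n$, then concavity of the logarithm gives
$$\sum_sI_s\log\frac{e\,t_s}{I_s}\le A\log\frac{eT}A\le n\log\frac{eT}n.\tag{10}$$
Taking $t_s=\sqrt{B_sd_s}$ and $T=\sqrt H$ yields
$$\sum_sI_sq_s\le2nL.\tag{11}$$

## 8.3 One step of correlated noise

**Lemma 2.** *Let $g$ be a probability density, $h=T_\alpha g$, and $F$ a bounded function. If $p,q\ge2$, $\int g^{1+1/p}\le e$ and $2\alpha^2pq\le1$, then*
$$\Big|\int(h-1)F\Big|\le e^3\alpha\sqrt{pq}\ \|F\|_{L^{1+2/q}(h\,d\mathcal N)}.$$

*Proof.* We factor $T_\alpha$ and apply Nelson's inequality twice:
$$\Big|\int(h-1)F\Big|=\big|\big\langle T_{\alpha\sqrt{pq}}(T_{1/\sqrt p}\,g-1),\ T_{1/\sqrt q}F\big\rangle\big|\le\alpha\sqrt{pq}\,\|g\|_{1+1/p}\|F\|_{1+1/q}.$$
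The first norm is at most $e$. For the second, Hölder's inequality gives
$$\|F\|_{1+1/q}\le\|F\|_{L^{1+2/q}(h\,d\mathcal N)}\ \|h\|_{-(q+1)}^{-q/(q+2)}.$$
Since $\alpha^2\le1/(p(q+2))$, Borell's inequality gives $\|h\|_{-(q+1)}\ge\|g\|_{1-1/p}$. By Cauchy–Schwarz, $1\le\int g^{1-1/p}\int g^{1+1/p}$. Therefore $\|g\|_{1-1/p}\ge e^{-2}$, which proves the claim. $\square$

Now let $\beta=\beta_\alpha$ and $\eta=\xi_{\tau-1}$. Since $\eta\sim\mathcal N$, its density $g_s$ given $X=s$ satisfies $g_s\le1/d_s$. The innovation $z_\tau$ is independent of $(X,\eta)$, so $h_s=T_\alpha g_s$. For any $p_s\ge2$ with $\int g_s^{1+1/p_s}\le e$, we obtain
$$d_s|e_s|\le C(1+D)\,\alpha\,I_s\sqrt{p_sq_s}.\tag{12}$$
If $2\alpha^2p_sq_s\le1$, this follows from Lemma 2 and Eq. 9. Otherwise it follows from Eq. 8.

## 8.4 Upper bound

Let $K_0=\log(eS/n)$. We first show that $\Delta\le C\alpha nL\sqrt{K_0}$. We may assume $\alpha nL\sqrt{K_0}\le1/2$. Since $\log S\le n^2K_0$, this implies $\alpha\le1/2$ and $S^{2\alpha^2}\le2$. By Nelson's inequality, $g_s\le1/d_s$ and concavity,
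$$\mathbb E\,h_X(\xi)=\sum_sd_s\|h_s\|_2^2\le\sum_sd_s\|g_s\|_{1+\alpha^2}^2\le\sum_sd_s^{1-2\alpha^2}\le S^{2\alpha^2}\le2.\tag{13}$$

The pair $(Y,\xi)$ has the same law as $(X,\eta)$. Indeed, both laws are the mixture of the laws of $(s_t,\xi_{t-1})$, $t\ge0$, with weights $(1-\gamma)\gamma^t$. So $g_y$ is also the density of $\xi$ given $Y=y$.

The density $k_{xy}$ of $\xi$ given $(X,Y)=(x,y)$ satisfies $k_{xy}\le h_x/\bar P(x,y)$, and $g_y=\mathbb E[k_{Xy}\mid Y=y]$. Put $R_s=\int g_s^{7/6}\ge1$. Convexity gives $R_y\le\mathbb E[k_{XY}(\xi)^{1/6}\mid Y=y]$. By Cauchy–Schwarz, Lemma 1 and Eq. 13,
$$\sum_sd_sI_s^{1/6}R_s\le\mathbb E\Big[\Big(\frac{I_Y}{\bar P(X,Y)}\Big)^{1/6}h_X(\xi)^{1/6}\Big]\le7^{1/2}\,2^{1/6}<3.\tag{14}$$

Choose $p_s=6(1+\log R_s)$. Jensen's inequality gives $\int g_s^{1+1/p_s}\le R_s^{6/p_s}\le e$, so Eq. 12 applies. With $U_s=1+I_s^{1/6}R_s$, and using $Z_s\ge1$,
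$$p_s\le6+6\log U_s+\log\frac1{I_s}\le12\log\frac{e\sqrt{B_sd_sU_s}}{I_s}+\log\frac e{I_s}.$$
By Eq. 14 and Cauchy–Schwarz, $\sum_s\sqrt{B_sd_sU_s}\le2\sqrt H$. Applying Eq. 10 with $T=2\sqrt H$ and with $T=S$ gives
$$\sum_sI_sp_s\le24nL+nK_0\le25\,nLK_0.$$
Together with Eq. 11, this yields $\sum_sI_s\sqrt{p_sq_s}\le\sqrt{50}\,nL\sqrt{K_0}$. Eqs. 12 and 7 now give $\Delta\le C\alpha nL\sqrt{K_0}$.

It remains to treat $m<K_0$. In that case $n=\sqrt H$ and $L=1$, and we may again assume $\alpha\le1/2$. The state $s_t$ is the same randomized function of $\xi_0,\dots,\xi_{t-1}$ under both behaviors. For $t\ge1$, the KL divergence of this OU sequence from an independent one is $-\frac12(t-1)m\log(1-\alpha^2)\le tm\alpha^2$. Pinsker's inequality gives $\Delta\le\mathbb E\sqrt{\tau m\alpha^2/2}\le\alpha\sqrt{mH}$. This completes the upper bound.

## 8.5 Lower bound

Let $\pi=\mathcal N$ at every state, so that $a_t=\xi_t$. Put $N=\max\{1,\lfloor n/6\rfloor\}$. Then $n/12\le N\le n$ and $6N-1\le\max\{5,n\}\le S$.

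The state contains a counter $M_t\in\{-N,\dots,N\}$ with $M_0=0$. It follows $M_{t+1}=M_t+\sigma_t$ until it is absorbed at $\pm N$. Here $\sigma_t\in\{-1,0,1\}$ is determined by $\xi_0,\dots,\xi_t$. We call $t$ a *tick* if $\sigma_t\ne0$.

**Lemma 3.** *Suppose the following two conditions hold.*

1. *Given a $\sigma$-field of noise events that determines the ticks, the signs at the ticks are independent. Their means are $0$ under $\pi$ and at least $\vartheta\ge0$ under $\beta$.*
2. *Under $\beta$, for every $t\ge0$, time $2t+1$ is a tick with probability at least $c\,e^{-L}$ given $\xi_0,\dots,\xi_{2t-1}$.*

*Then $\Delta(\beta,\pi)\ge c'\min\{1,n\vartheta\}$, where $c'>0$ depends only on $c$.*

*Proof.* Under $\pi$ the counter has mean zero. Under $\beta$, let $T$ be one plus the time of the $N^2$-th tick. Then $\mathbb ET\le CN^2e^L\le CH$. Since $\gamma^H\ge1/4$, the probability $\Pr(\tau\ge T)=\mathbb E\gamma^T\ge\gamma^{\mathbb ET}$ is bounded below by a constant.

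Condition on $\tau$ and on the given $\sigma$-field. The absorbed counter is a nondecreasing function of each sign. For a lower bound on its mean, we may therefore give every sign the mean $\vartheta'=\min\{\vartheta,1/N\}$. The mean of the counter is then nonnegative and nondecreasing in the number of ticks.

Let $M$ be the position after $N^2$ ticks, and let $j$ be the number of those ticks at which the counter moved. Summing expected increments gives
$$\mathbb EM=\vartheta'\,\mathbb Ej,\qquad\mathbb EM^2\le(1+2\vartheta'N)\,\mathbb Ej\le3\,\mathbb Ej.$$
Either $j=N^2$ or $M^2=N^2$, so $N^2\le4\,\mathbb Ej$ and $\mathbb EM\ge\vartheta'N^2/4$. Thus
$$2N\Delta\ \ge\ \mathbb E_\beta M_\tau\ \ge\ \Pr(\tau\ge T)\,\vartheta'N^2/4.\qquad\square$$

*The environment.* Suppose first that $\alpha\le1/2$. Let $k$ be the largest odd positive integer with $2k-1\le m$ and $9^{k-1}\le S/\max\{5,n\}$. Since $k+2$ violates one of these conditions, $k\ge cK$. If $k>1$, then $S>n$ and so $L=1$.

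Put $u=\sqrt L/4$. For $t\ge0$ and $i\le2k-1$, define $o_{t,i}=\operatorname{sign}(\xi_{t,i})\mathbf 1\{|\xi_{t,i}|>u\}$, and set $o_{-1}=0$. Let $\sigma_t$ be the majority of the first $k$ nonzero products $o_{t-1,i}\,o_{t,i}$, or zero if fewer than $k$ are nonzero. The state is $(M_t,o_{t-1})$ before absorption, and one of two absorbing states afterwards. This defines an MDP, and its number of states is
$$(2N-1)3^{2k-1}+2\le(6N-1)9^{k-1}\le S.$$

*The signs.* Condition on all magnitudes $|\xi_{t,i}|$. The density of any finite stretch of the OU sequence depends on the signs only through the factors $\exp(\alpha\xi_{t-1,i}\xi_{t,i}/(1-\alpha^2))$. Hence the variables $\operatorname{sign}(\xi_{t-1,i}\xi_{t,i})$ are conditionally independent, with means $\tanh(\alpha|\xi_{t-1,i}\xi_{t,i}|/(1-\alpha^2))$. Each vote thus has mean at least $\tanh(\alpha u^2)$ under $\beta_\alpha$, and mean zero under $\pi$.

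Consider the majority of $k$ independent signs of mean $x$. Its mean has derivative
$$k\binom{k-1}{(k-1)/2}2^{1-k}(1-x^2)^{(k-1)/2}\ \ge\ c\sqrt k\qquad(0\le x\le k^{-1/2}).$$
Majority is monotone, so the first condition of Lemma 3 holds with $\vartheta=c\min\{1,\alpha L\sqrt k\}$.

*The ticks.* Shifting a centered Gaussian can only increase its probability of lying outside $[-u,u]$. So, given the past, $|\xi_{t,i}|>u$ has probability at least $b=\Pr(|z|>2u/\sqrt3)$, where $z$ is standard normal. Given $\xi_0,\dots,\xi_{2t-1}$, the products at time $2t+1$ are therefore nonzero independently, each with probability at least $b^2$.

If $k=1$, the bound $\Pr(|z|>x)\ge ce^{-x^2}$ gives $b^2\ge ce^{-L}$. If $k>1$, then $u=1/4$ and $b^2>1/2$, so a tick has probability at least $1/2$. Lemma 3 now gives $\Delta\ge c\min\{1,\alpha nL\sqrt K\}$.

*Large correlation.* If $\alpha>1/2$, use the same environment with $N=k=1$ and $u=0$. For $t\ge2$ we have $M_t=\operatorname{sign}(\xi_{0,1}\xi_{1,1})$. This has mean zero under $\pi$, and mean $\arcsin(\alpha)/\arcsin(1)\ge1/3$ under $\beta_\alpha$. Hence $2\Delta\ge\gamma^2/3\ge1/12$. This completes the proof of Theorem 1. $\square$

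# 9 Proof for Theorem 2

## 9.1 Upper bounds

We may assume that $\kappa$ is below a small absolute constant. Put $j=1/2$ in the case of equal covariances, and $j=1$ otherwise. We use Section 8.2 and fix a state $s$, with $q=q_s$.

After an affine change of the action coordinates, $\beta(\cdot|s)=\mathcal N$, while $\pi(\cdot|s)$ has independent coordinates with means $b_i$ and variances $1+\lambda_i$. The KL constraint reads
$$|b|^2+\sum_i\big(\lambda_i-\log(1+\lambda_i)\big)\le2\kappa.$$
For small $\kappa$ this gives $|b|^2+|\lambda|^2\le8\kappa$. With equal covariances, $\lambda=0$.

Set $t^2=2/q$, $b'=b/t$, $\lambda'=\lambda/t^2$ and $\chi=|b'|^2+|\lambda'|^2$. Then $\chi\le4\kappa q^{2j}$.

Suppose that $\chi\le1/4$. Let $\psi$ be the density of the product Gaussian with means $b'_i$ and variances $1+\lambda'_i$. The density of $\pi(\cdot|s)$ is $T_t\psi$, and Gaussian integration gives
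$$\|\psi\|_2^2=\prod_i(1-\lambda_i'^2)^{-1/2}\exp\Big(\frac{b_i'^2}{1-\lambda_i'}\Big)\le e^{2\chi}\le1+4\chi.$$
By Nelson's inequality, $\|T_t\psi-1\|_{1+q/2}\le\|\psi-1\|_2\le2\sqrt\chi$. Now $e_s=\mathbb E_{\beta(\cdot|s)}[(1-T_t\psi)F_s]$, and the exponents $1+q/2$ and $1+2/q$ are conjugate. Hölder's inequality and Eq. 9 give
$$d_s|e_s|\le C(1+D)\sqrt\kappa\,I_s\,q_s^{\,j}.$$
If $\chi>1/4$, then $\sqrt\kappa\,q^j>1/4$, and the same bound follows from Eq. 8.

By Eq. 11, $\sum_sI_s\le n$ and Cauchy–Schwarz, we have $\sum_sI_sq_s^{\,j}\le n(2L)^j$. Eq. 7 gives $\Delta\le C\sqrt\kappa\,nL^j$.

## 9.2 Lower bounds

We apply Lemma 3 with the counter as the whole state and $\pi=\mathcal N$. Only the first action coordinate, written $\xi_t$, is used or modified.

For equal covariances, let $\beta$ have mean $\sqrt{2\kappa}$, and put $\sigma_t=\operatorname{sign}(\xi_t)\mathbf 1\{|\xi_t|>\sqrt L\}$. Given the magnitudes, the signs at the ticks are independent with means at least $\vartheta=\tanh\sqrt{2\kappa L}$.

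For the general case, let $\beta$ have mean zero and variance $1/(1-\lambda)$, where $\lambda=\min\{1/2,\sqrt\kappa\}$. The KL divergence is $(-\lambda-\log(1-\lambda))/2\le\kappa$. Choose $u_0$ with $\Pr(|z|<u_0)=\Pr(|z|>\sqrt L)$. Since $L\ge1$, we have $u_0<1/2$. Put
$$\sigma_t=\mathbf 1\{|\xi_t|>\sqrt L\}-\mathbf 1\{|\xi_t|<u_0\}.$$
The likelihood ratio of $\beta$ to $\pi$ is proportional to $e^{\lambda\xi^2/2}$. So, given the tick times, the signs are independent with odds at least $e^{\lambda(L-1/4)/2}$ in favor of $+1$. We may take $\vartheta=\tanh(3\lambda L/16)$.

In both cases the signs are fair under $\pi$. Under $\beta$, ticks occur independently with probability at least $\Pr(|z|>\sqrt L)\ge ce^{-L}$. Lemma 3 gives both lower bounds. $\square$

# 10 Proof for Theorem 3

Gaussian regression on the past gives $\xi_t=\alpha\eta_t+\sqrt{1-\alpha^2}\,z_t$. Here $\eta_t\sim\mathcal N$ is a function of the earlier noise, and $z_t\sim\mathcal N$ is independent of that noise and hence of $(s_t,\eta_t)$. The derivation of Eq. 12 therefore applies with $\eta=\eta_\tau$.

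Since $g_s\le1/d_s$, we may take $p_s=2+\log(1/d_s)$. From $I_s^2\le B_sd_s$ we get $p_s\le2\log(e\sqrt{B_s}/I_s)$. As $\sum_s\sqrt{B_s}\le\sqrt{SH}$, Eq. 10 gives $\sum_sI_sp_s\le Cn\log(SH)$. By Eq. 11 and Cauchy–Schwarz,
$$\sum_sI_s\sqrt{p_sq_s}\le Cn\sqrt{L\log(SH)}.$$
Eqs. 12 and 7 finish the proof. $\square$

# 11 Proofs for the Consequences for IPG

## 11.1 Proposition 1

By Eq. 1, $\mathcal G_\nu-\nabla J=\nu H\sum_s(d^\beta(s)-d^\pi(s))\Gamma(s)$, which gives the inequality.

For equality, take $r(s,a)=\pm\operatorname{sign}(a_1-\mu_1(s))$, with the plus sign exactly where $d^\beta(s)\ge d^\pi(s)$. Then $V^\pi=0$ and $Q^\pi=r$. Let $\pi_\theta$ shift the first coordinate of the mean by $\theta\,\Sigma_{11}(s)^{1/2}$. At $\theta=0$ we get $\Gamma(s)=\pm2\phi(0)$ with the same signs, where $\phi$ is the standard normal density on the line. $\square$

## 11.2 Corollary 1

The performance difference identity $J(\pi)-J(\tilde\pi)=\langle\rho^\pi,\bar A\rangle$ (Kakade & Langford, 2002) gives
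$$J(\pi)-\tilde J^{\beta,\nu}=\nu\langle\rho^{\tilde\pi},\bar A-\bar A_w\rangle+\nu\langle\rho^{\tilde\pi}-\rho^\beta,\bar A_w\rangle+\langle\rho^\pi-\rho^{\tilde\pi},\bar A\rangle.$$
This is the decomposition used by Gu et al. (2017). The three terms are bounded in absolute value by $\nu\delta H$, $2\nu\epsilon H\Delta(\beta,\tilde\pi)$ and $2\zeta H\Delta(\tilde\pi,\pi)$. Theorem 1 bounds the second and Theorem 2 bounds the third. $\square$

## 11.3 Proposition 2

Take the environment of Section 8.5 with $m=N=k=1$ and a threshold $u$ to be chosen. Call its absorbing states $+$ and $-$. We make one change: a move to $+$ is carried out only with probability $\varepsilon'=\varepsilon\nu/2$, and otherwise the counter stays at zero.

Let $\pi_\theta$ have unit variance everywhere, mean $\theta$ at the absorbing states, and mean zero elsewhere. Neither $d^\pi$ nor $d^\beta$ depends on $\theta$.

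Given the noise magnitudes, the ticks are independent trials. Under $\pi_\theta$, the odds of absorption at $+$ against absorption at $-$ are $\varepsilon'$ in every trial. Hence $d^\pi(+)=\varepsilon'd^\pi(-)>0$. Under OU noise these odds are at least $\varepsilon'e^{2\alpha u^2}$, and we choose $u$ to make this at least 3.

For any $\alpha<1$, each pair of steps produces a tick with conditional probability bounded away from zero. Each trial leads to absorption with probability at least $\varepsilon'$. So under OU noise, absorption is almost sure and occurs at $+$ with probability at least $3/4$. We choose $H$ large enough that $d^\beta(+)>1/2$.

Let $r(-,a)=\frac\nu2\mathbf 1\{a>0\}$ and $r(+,a)=\mathbf 1\{a<0\}$, with zero reward elsewhere. With $\Phi$ the standard normal distribution function,
$$J(\theta)=\tfrac\nu2\,H\,d^\pi(-)\,\big[\varepsilon+(1-\varepsilon)\Phi(\theta)\big].$$
This is strictly increasing, and $\inf J=\varepsilon\sup J$. On the other hand, $\Gamma(-)=\frac\nu2\phi(\theta)$, $\Gamma(+)=-\phi(\theta)$, and $\Gamma$ vanishes elsewhere. By Eq. 1,
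$$\mathcal G_\nu\le H\phi(\theta)\big[\tfrac\nu2-\nu\,d^\beta(+)\big]<0.\qquad\square$$
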